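# Asymptotic cost of delay in bandit processes with geometric responses and small treatment differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted two-armed bandit with one known treatment and censored geometric survival times. Let $\varepsilon$ be the ratio of the known mean survival time to the effective horizon. Suppose that $\varepsilon\to0$, that this mean is large compared with $\log(1/\varepsilon)$, and that the prior allows only small treatment differences, of both signs, without favouring the known treatment. Then the delay destroys the fraction $(2+o(1))\varepsilon^2\log^2(1/\varepsilon)$ of the gain from adaptive allocation, whatever the shape of the prior. An explicit strategy attains this loss, and we determine the limiting size of the information bank near the stopping boundary under every strategy that does so. Strategies that never resume the unknown treatment lose at least the fraction $(1-o(1))\varepsilon$.

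*MSC:* 62L05; 62L15

*Keywords:* Bandit processes; Clinical trial; Delayed responses; Geometric survival time; Information bank; Optimal strategy

## 1. Introduction

Eick (1988) introduced a bandit model for clinical trials in which each patient must be treated while many earlier responses are still censored. Treatment $y$ has a known mean survival time $k$. Under treatment $x$, survival times are geometric with an unknown parameter. One patient arrives in each period, and the aim is to maximize the expected total discounted survival time.

Eick (1988) and Wang (2000, 2002) describe optimal strategies through break-even values, under a condition that restricts a geometric discount factor $\alpha$ to $\alpha\le 1/2$. A trial with many patients has $\alpha$ near 1. For such a trial one wants to know how much the delay costs, and how the patients still alive should affect the next allocation. We answer both questions asymptotically when the treatment difference is small.

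Put $\varepsilon=k(1-\alpha)$ and $L=\log(1/\varepsilon)$. Let $V$ be the optimal worth and $V^\circ$ the optimal worth when responses are immediate. Let $\Omega$ be the excess of $V^\circ$ over the worth of the best nonadaptive allocation. Assume that $\varepsilon\to0$ and $L=o(k)$. Assume also that $x$ has prior mean at least $k$ but may be inferior, and that the relative difference between the two means is $o((kL)^{-1/2})$ on the support of the prior. Theorem 1 states that
$$
\frac{V^\circ-V}{\Omega}\sim 2\,\varepsilon^2\log^2(1/\varepsilon). \tag{1}
$$
The prior need not have a density or a parametric form.

The loss (1) is attained by a simple strategy. Let $s^\circ(f)$ be the break-even number of successes after $f$ deaths when responses are immediate. With $s$ successes, $f$ deaths and $r$ living patients on $x$, allocate $x$ if and only if
$$
s>s^\circ(f)+\sqrt{2k(k-1)Lr}, \tag{2}
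$$
and abandon $x$ for good once the observed outcomes have reached the boundary $s^\circ$.

Under the same assumptions, Theorem 2 shows that near the boundary every asymptotically optimal strategy keeps $r$ on the parabola defined by (2), truncated at $r=k$. This is a statement about the states visited, and we do not claim that break-even values exist at every state. Theorem 3 shows that without resumptions of $x$ the relative loss is at least $(1-o(1))\varepsilon$. Corollary 1 proves (1) for beta posteriors on the myopic break-even curve when $f/(kL^2)\to\infty$.

Section 2 gives the model and earlier work. Section 3 studies the boundary $s^\circ$, and Section 4 contains the main results.

## 2. The model and background

A patient on $x$ survives each period with probability $\theta$ (a success) and otherwise dies (a failure). The survival time $X\in\{1,2,\dots\}$ has conditional mean $m=m(\theta)=1/(1-\theta)$. The prior is $\mu$, and $(s,f)\mu$ is the posterior after $s$ successes and $f$ failures.

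Let $a_t=1$ if the patient arriving at time $t=0,1,\dots$ receives $x$, and $a_t=0$ otherwise. At the start of period $t$ there have been $s_t$ successes and $f_t$ failures, and $r_t$ patients on $x$ are alive. These patients form the *information bank*. Initially $s_0=f_0=r_0=0$, so $N_t=f_t+r_t$ patients have received $x$ before time $t$. Period $t$ produces $r_t+a_t$ outcomes.

A strategy $\pi$ chooses $a_t$ as a function of the history $\mathcal H_t$ of these outcomes. With $\rho=1-\alpha$, its worth is
$$
W(\pi)=k/\rho+E_\mu\sum_{t\ge0}\alpha^ta_t\,(m(\theta)-k).
$$
We write $V=\sup_\pi W(\pi)$. The benchmark $V^\circ$ is the same supremum when each survival time is revealed before the next patient arrives. The *loss* of $\pi$ is $\Lambda(\pi)=V^\circ-W(\pi)$. When $E(X\mid\mu)\ge k$, we have $\Omega=V^\circ-E(X\mid\mu)/\rho$.

With immediate responses the problem is one of optimal stopping (Berry and Fristedt, 1985). Eick (1988) shows that delay destroys this property, and establishes break-even values under his discount condition. Wang (2000) proves their monotonicity in the horizon for an empty bank, and Wang (2002) studies their limits as $r\to\infty$ or $f\to\infty$. Caro and Yoo (2010) prove indexability for delays that do not cross over, which excludes the present model.

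On the cost of delay, Hardwick et al. (2006) find numerically, in a related model, that optimal designs lose little. Guha et al. (2010) give constant-factor approximations for Bayesian bandits with delay. The regret bounds of Joulani et al. (2013) and Wu and Wager (2022) contain additive terms linear in the delay, and Schlisselberg et al. (2024) study regret when the payoff is the delay itself. Anderson (1964), Hampson and Jennison (2013) and Chick et al. (2017) treat pending responses in trials whose recruitment stops once. We know of no published sharp asymptotics for the cost of delay when recruitment can be paused and resumed.

Several of our tools are adapted from elsewhere. The rescaling in Lemma 2 comes from the obstacle problem (Caffarelli, 1998). Lemma 5 uses averaging by occupation measures (Kurtz, 1992), and its part (ii) is a local form of the law of Little (1961). Logarithmic safety margins also occur in multistage boundary crossing (Bartroff, 2006).

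## 3. Asymptotic boundary structure with immediate responses

We consider any sequence of triples $(k,\alpha,\mu)$ satisfying the following conditions.

**Condition 1.** $\varepsilon\to0$ and $L/k\to0$.

**Condition 2.** $E(X\mid\mu)\ge k$ and $\mu\{m<k\}>0$. Moreover, $|m/k-1|\le\delta$ almost surely, where $\delta^2kL\to0$.

Limits are taken along the sequence, and inequalities are asserted from some term onward. Constants $C$ may change from line to line. They do not depend on the term, the state or the strategy, but may depend on a fixed test function. Quantities evaluated at an infinite time are zero. Put $w=\sqrt{2kL}$ and $\kappa=\max(2\delta,\sqrt\rho)$. Then
$$
\kappa w\to0,\qquad k=o(w^2),\qquad w=o(k),\qquad \rho w^2=2\varepsilon L. \tag{3}
$$

List the outcomes period by period, and within a period in order of enrolment. Given $\theta$, realize this list as an initial segment of one infinite Bernoulli sequence. Cutting the sequence after each failure gives runs with independent geometric lengths $X_1,X_2,\dots$. Period $t$ reads $N_{t+1}-f_t$ outcomes, so it cannot pass the $N_{t+1}$th failure. By induction, $N_t$ is a stopping time for $(X_i)$ and $a_t$ is a function of $X_1,\dots,X_{N_t}$. Thus every strategy is also a strategy for the problem with immediate responses $X_1,X_2,\dots$.

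From now on $P$ and $E$ refer to $\theta=\theta_0=1-1/k$. Put
$$
\sigma^2=k(k-1),\quad \xi_i=(X_i-k)/\sigma,\quad Z_n=\xi_1+\dots+\xi_n,\quad \psi(u)=\log Ee^{u\xi_1}.
$$
The $\xi_i$ have mean 0 and variance 1, with $\xi_i\ge-1$ and $Ee^{|\xi_i|/2}\le C$. Hence $\psi(u)=u^2/2+O(|u|^3)$ near 0, uniformly in $k$. Also $\psi(u)\le u^2/2$ for $u\le0$, since the geometric variance increases with $\theta$.

Let $u=\sigma\log(\theta/\theta_0)$. It has the sign of $m-k$, and $|u|\le\kappa$ on the support of $\mu$. The likelihood ratio of $s$ successes and $f$ failures is $e^{uz-f\psi(u)}$, where $z=(s-(k-1)f)/\sigma$. Define
$$
h(n,z)=\int(m-k)e^{uz-n\psi(u)}\,d\mu,\qquad
G(n,z)=\sup_T E\sum_{j<T}\alpha^jh(n+j,z+Z_j),
$$
the supremum being over stopping times $T\geq 0$. The process $h(n+j,z+Z_j)$ is a martingale in $j$. The optimality equation is $G=Q^+$, where
$$
Q(n,z)=h(n,z)+\alpha EG(n+1,z+\xi_1).
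$$
Put $g=Q^-$.

The function $Q(n,\cdot)$ is continuous and strictly increasing. It takes both signs, because $\mu$ charges both sides of $k$ and $0\le \rho G\le\int(m-k)^+e^{uz-n\psi(u)}d\mu$. Let $b_n$ be its root, so that $s^\circ(n)=(k-1)n+\sigma b_n$. Put
$$
c_n=-h(n,b_n)>0,\quad U_n=Z_n-b_n,\quad \tau_\ell=\min\{n:U_n\le\ell\},\quad\tau=\tau_0 .
$$
Write $h_t,g_t,G_t$ for the values at $(N_t,Z_{N_t})$.

**Lemma 1.** *We have $V^\circ=k/\rho+G(0,0)$, and for every strategy*
$$
\Lambda(\pi)=E\sum_t\alpha^t\big[a_tg_t+(1-a_t)\rho G_t\big], \tag{4}
$$
$$
\Lambda(\pi)=E\sum_t\alpha^t\big[(1-a_t)\rho G_t1\{N_t<\tau\}-a_th_t1\{N_t\ge\tau\}\big]. \tag{5}
$$

**Proof.** For every immediate-response strategy, a change of measure gives $W(\pi)=k/\rho+E\sum_t\alpha^ta_th_t$. Moreover,
$$
G_t-\alpha E(G_{t+1}\mid X_1,\dots,X_{N_t})=a_t(h_t+g_t)+(1-a_t)\rho G_t .
$$
Multiply by $\alpha^t$ and sum, noting that $EG_t$ is bounded in $t$. This shows that $k/\rho+G(0,0)-W(\pi)$ equals the right side of (4). That side is nonnegative, and it vanishes when $x$ is used exactly $\tau$ times without interruption. This proves the first assertion and (4). For (5), sum only while $N_t<\tau$, using $g_t=0$ there and $G(\tau,Z_\tau)=0$. □

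Put $B=\rho G-h$ and $A=B(0,0)=\rho\Omega$. Then $B\ge0$ and
$$
B(n,z)=\max\{-h(n,z),\ \alpha EB(n+1,z+\xi_1)\}.
$$
The first term attains the maximum for $z\le b_n$, and the second for $z\ge b_n$. So $\alpha^nB(n,Z_n)$ is a supermartingale, and a martingale until $\tau$. Since $B(n,z)\ge c_n$ for $z\le b_n$,
$$
E\,\alpha^Tc_T\le A\quad\text{for every stopping time $T$ with $U_T\le0$ on $\{T<\infty\}$.} \tag{6}
$$

**Lemma 2.** *The following hold uniformly in $n$.*

(a) *$|b_{n+1}-b_n|\le\kappa$ and $|\log(c_{n+1}/c_n)|\le C\kappa^2$. Also $U_0/w\to\infty$ and $c_0e^{-U_0/w}=o(A)$.*

(b) *For all real $d$,*
$$
|h(n,b_n+d)+c_n|\le Cc_n\kappa|d|e^{\kappa|d|},\qquad G(n,b_n+d)\le Cc_n(1+d^2)e^{C\kappa|d|}.
$$

(c) *If $d\to\infty$ and $\kappa d\to0$, then $G(n,b_n+d)\sim c_nd^2$.*

**Proof.** Since $0\le\psi(u)\le\kappa|u|$ and $m-k$ has the sign of $u$,
$$
h(n,z-\kappa)\le h(n+1,z)\le h(n,z+\kappa). \tag{7}
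$$
The functions $G$ and $Q$ inherit (7), so $|b_{n+1}-b_n|\le\kappa$.

For every $d\ge0$ there is a positive integer $J=J(d)$ such that, for either sign,
$$
J\le C(1+d^2),\quad \kappa^2J\le C(1+\kappa d),\quad P(\pm Z_J\ge d+J\kappa)\ge e^{-C(1+\kappa d)}. \tag{8}
$$
Indeed, the Berry–Esseen theorem gives $P(\pm Z_J\ge3\sqrt J)\ge1/C$ for all $J$ at least an absolute constant $J_0$. For $d\le1/\kappa$ take $J=\max(J_0,\lceil d^2\rceil)$. For larger $d$ use $\lceil\kappa d\rceil$ consecutive blocks of length $\lceil\kappa^{-2}\rceil$.

Forcing $J$ observations from $(n,b_n)$ and using (7) gives
$$
0=Q(n,b_n)\ge-Jc_n+\alpha^JP(Z_J\ge d+J\kappa)\,G(n,b_n+d).
$$
As $\alpha^J\ge e^{-2\kappa^2J}$, the bound on $G$ in (b) follows.

Forcing $\lceil\kappa^{-2}\rceil$ observations and then stopping shows that $h\le C\kappa^2G$. Hence $h(n,b_n+1/\kappa)\le Cc_n$. The integrand defining $\partial_zh$ is nonnegative, so a shift of $z$ by $d$ changes $\partial_zh$ by a factor of at most $e^{\kappa|d|}$. Therefore $\partial_zh(n,b_n)\le C\kappa c_n$, and the rest of (b) follows.

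By (7), $-c_{n+1}$ lies between $h(n,b_n-2\kappa)$ and $h(n,b_n+2\kappa)$, which bounds $c_{n+1}/c_n$. Since $h(0,0)\ge0$, part (b) gives $U_0=-b_0\ge1/(C\kappa)$. Now (6) and (8), with $J=J(U_0)$, give
$$
A\ge\alpha^Jc_JP(U_J\le0)\ge c_0e^{-C(1+\kappa U_0)}.
$$
Together with $\kappa w\to0$, this proves (a).

For (c), let $n$ vary arbitrarily along the sequence and put $\gamma(v)=G(n,b_n+dv)/(c_nd^2)$. These functions are nondecreasing. By (b) and Helly's theorem, every subsequence has a further subsequence converging almost everywhere to some $\gamma_*$ with $0\le\gamma_*(v)\le Cv^2$. For $v>0$, the equation $G=Q$, together with (7) and (b), gives
$$
\alpha E\gamma\Big(v+\frac{\xi_1-\kappa}d\Big)\le\gamma(v)+\frac{1+o(1)}{d^2}\le\alpha E\gamma\Big(v+\frac{\xi_1+\kappa}d\Big),
$$
locally uniformly in $v$. Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. Since $\kappa d\to0$ and $\rho d^2\to0$, Taylor's formula gives
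$$
d^2\int\gamma(v)\Big[\alpha E\phi\Big(v-\frac{\xi_1\pm\kappa}d\Big)-\phi(v)\Big]dv\to\frac12\int\gamma_*\phi''.
$$
Large $v$ are negligible here by (b) and the exponential moment of $\xi_1$. Thus $\frac12\int\gamma_*\phi''=\int\phi$, so $\gamma_*(v)-v^2$ is affine on $(0,\infty)$. The bound $0\le\gamma_*\le Cv^2$ forces $\gamma_*(v)=v^2$. By monotonicity the convergence is locally uniform, and $\gamma(1)\to1$. □

Part (b) and the monotonicity of $h$ give, at the point $(n,b_n+d)$,
$$
B\sim c_n\ \ (|d|\le w),\qquad B\le Cc_ne^{-d/w}\ \ (d\le w),\qquad B\le\rho G+c_n\ \ (d\ge0). \tag{9}
$$

## 4. Asymptotic cost of delay and size of the information bank

We describe the observed state by
$$
z_t=\frac{s_t-(k-1)f_t}\sigma,\qquad d_t=z_t-b_{f_t}=\frac{s_t-s^\circ(f_t)}\sigma,\qquad v_t=\frac{d_t}w,\qquad q_t=\frac{r_t}k .
$$
Put $\omega_t=\alpha^tc_{f_t}$, and define the observable stopping times
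$$
\zeta=\min\{t:f_t\ge\tau\},\qquad\zeta'=\min\{t:f_t\ge\tau_{-w}\}.
$$
Let $\hat\pi$ be the strategy with $a_t=1$ if and only if $t<\zeta$ and $v_t^2>q_t$. This is the strategy (2).

We have $Z_{f_t}\le z_t$, with equality if $r_t=0$. So $v_t>0$ before $\zeta$, and $v_t>-1$ before $\zeta'$. By lack of memory,
$$
\text{given $\mathcal H_t$, the sequence $(Z_{f_t+j}-z_t)_{j\ge1}$ is distributed as $(Z_j)_{j\ge1}$.} \tag{10}
$$
Given $\mathcal H_t$, the number $D$ of deaths in period $t$ is binomial with parameters $r_t+a_t$ and $1/k$, and
$$
r_{t+1}-r_t=a_t-D,\quad d_{t+1}-d_t=\frac{r_t+a_t-kD}\sigma+O(\kappa D),\quad\frac{\omega_{t+1}}{\omega_t}=\alpha e^{O(\kappa^2D)}. \tag{11}
$$
In particular $d_{t+1}-d_t\ge-2D$. A success raises the distance from the boundary by $1/\sigma$, a failure lowers it, and period $t-1$ has $r_t$ successes. Hence
$$
d_\zeta\le2q_\zeta,\qquad d_{\zeta'}\le-w+2q_{\zeta'}. \tag{12}
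$$

The *occupation measure* of a strategy is
$$
\langle\phi\rangle=\frac1{Aw^2}E\sum_{t<\zeta}\omega_t\,\phi(v_t,q_t,a_t),
$$
and $\langle\phi\rangle'$ is defined in the same way with $\zeta'$. We often omit the index $t$. Error terms will be compared with
$$
\mathcal E=(a+q)\exp\{-v+(r-4k)^+/2\}.
$$
For each fixed $C$, the quantity $(a+q)e^{-v+Cq}$ is $O(\mathcal E)$ everywhere and $o(\mathcal E)$ uniformly on $\{q>5\}$.

**Lemma 3.** *For every strategy, $\langle\mathcal E\rangle'\le C$. For fixed $0<\eta\le1$,*
$$
\langle q\,1\{v\le\eta,\ q\le5\}\rangle\le C\eta^2+o(1).
$$

**Proof.** Let $\ell\le0$, $d\ge0$ and $J=J(d)$. On $\{n\le\tau_\ell,\ U_n\le\ell+d\}$, (8) and Lemma 2(a) give
$$
\alpha^nc_n\le e^{C(1+\kappa d)}E\big(\alpha^{\tau_\ell}c_{\tau_\ell}1\{n\le\tau_\ell\le n+J\}\mid X_1,\dots,X_n\big).
$$
Summing over $n$ and using (6), we get
$$
E\sum_{n\le\tau_\ell}\alpha^nc_n1\{U_n\le\ell+d\}\le C(1+d^2)e^{C\kappa d}A. \tag{13}
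$$
Take $\ell=-2w$ and $d=jw$, multiply by $e^{-j}$, and sum over $j\ge1$. This gives
$$
E\sum_{n<\tau_{-2w}}\alpha^nc_ne^{-U_n/w}\le CAw^2. \tag{14}
$$

Consider a period $t<\zeta'$ with $q_t\le5$. By (10) and Kolmogorov's inequality, with conditional probability at least $1/2$ we have $|U_{f_t+j}-d_t|\le w$ for $1\le j\le r_t$. In that case the term $n=N_t$ occurs in (14), and it is at least $\omega_te^{-v_t}/C$ because $N_t\le t$. Distinct periods with $a_t=1$ have distinct $N_t$. Thus $\langle ae^{-v}1\{q\le5\}\rangle'\le C$.

Such a period contains a death with conditional probability at least $q_t/C$. In that case $n=f_t+1\le t+1$ satisfies $d_t-2\le U_n\le d_t+6$, and distinct periods with a death give distinct $n$. So (14) yields $\langle qe^{-v}1\{q\le5\}\rangle'\le C$. If $t<\zeta$ then $n\le\tau$, and (13) with $\ell=0$ and $d=\eta w+6$ yields the second assertion of the lemma.

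For large banks put $\Phi_t=\omega_te^{-v_t+r_t-4k}$. By (11), $\Phi_{t+1}\le e^{1-D/2}\Phi_t$. If $r_t>4k$, then
$$
E(\Phi_{t+1}\mid\mathcal H_t)\le\exp\{1-4(1-e^{-1/2})\}\Phi_t\le e^{-1/2}\Phi_t .
$$
If $r_t\le4k<r_{t+1}$, then $a_t=1$ and $\Phi_{t+1}\le e\,\omega_te^{-v_t}$. Summing over a finite range of $t$, using the bound on $\langle ae^{-v}1\{q\le5\}\rangle'$, and letting the range grow, we obtain
$$
E\sum_{t<\zeta'}\Phi_t1\{r_t>4k\}\le CAw^2. \tag{15}
$$
These bounds together give $\langle\mathcal E\rangle'\le C$. □

We next estimate the loss in one period. Write $\bar G_t=E(G_t\mid\mathcal H_t)$.

**Lemma 4.** *Let $t<\zeta$.*

(a) *$\bar G_t\le Cc_f(1+d^2+r)e^{C\kappa d+C\kappa^2r}$. Uniformly for bounded $v$ and $q$, $\bar G_t=c_fw^2(v^2+o(1))$.*

(b) *For each compact $K\subset\{v>0,\ q>v^2\}$ there is $\eta>0$ such that $E(g_t\mid\mathcal H_t)\ge c_f\varepsilon^{1-\eta}$ whenever $(v,q)\in K$.*

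(c) *If $a=1$ and $v^2>q$, then $E(-h_t1\{N_t\ge\tau\}\mid\mathcal H_t)\le C\varepsilon c_f\mathcal E$.*

**Proof.** Conditionally on $\mathcal H_t$, the variable $U_{N_t}$ is distributed as $d+Z_r+O(\kappa r)$, and $c_{N_t}=c_fe^{O(\kappa^2r)}$.

(a) The bound follows from Lemma 2(b) and the Cauchy–Schwarz inequality, using $EZ_r^4\le Cr^2$ and $\psi(u)\le u^2$ near 0. For bounded $q$ we have $Ee^{|Z_r|/\sqrt k}\le C$. So $Z_r/w\to0$ in probability, and $G_t/(c_fw^2)$ is uniformly integrable when $v$ is bounded. Lemma 2(b) and (c) give the expansion.

(b) Lemma 2(b) shows that, for $d'\le-1$,
$$
g(n,b_n+d')\ge c_n-Cc_nE\big[(1+\xi_1^2)e^{C\kappa\xi_1};\ \xi_1>|d'|-1\big].
$$
This is at least $c_n/2$ once $d'$ is below a fixed constant. It therefore suffices to bound $P(Z_r\le-d-\kappa r-C)$ from below.

Pass to a subsequence on which $(v,q)\to(v_*,q_*)\in K$. Since $L/w\to0$,
$$
L^{-1}\log Ee^{L\lambda Z_r/w}\to q_*\lambda^2/4\quad\text{for every real }\lambda .
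$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies $L^{-1}\log P(Z_r/w\le-v')\to-v'^2/q_*$ for each $v'>0$. As $\kappa r+C=o(w)$, our probability is $\varepsilon^{v_*^2/q_*+o(1)}$. Finally, $\max_Kv^2/q<1$.

(c) The left side is zero if $r=0$. Otherwise, stop the martingale $h$ at $\tau$, where $U_\tau\ge-2$. The exponential maximal inequality then bounds the left side, for any $\lambda>0$, by
$$
Cc_fe^{C\kappa^2r}P(\tau\le N_t\mid\mathcal H_t)\le Cc_f\exp\{C\kappa^2r-\lambda(d-\kappa r)+r\lambda^2/2\}.
$$
If $q\le5$, take $\lambda=d/r$. Here
$$
d^2/(2r)=Lv^2/q\ge L\max(1,v^2/5)\ge L+v^2/5-1,
$$
so the bound is at most $C\varepsilon c_fe^{-v}$. If $q>5$, take $\lambda=1/w$. The bound is at most $Cc_fe^{-v+r/w^2}$, and $(r-4k)/2-r/w^2\ge k/4\ge L$. □

Call a sequence of strategies *efficient* if $\Lambda(\pi)=O(\rho w^4A)$. Note that $\rho w^4A=4\varepsilon^2L^2\Omega$. Put
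$$
p(v)=\min(1,v^2).
$$
The next lemma gives three constraints that every efficient sequence obeys.

**Lemma 5.** *The occupation measures of an efficient sequence are bounded on compact subsets of $(0,\infty)\times[0,\infty)\times\{0,1\}$. On bounded ranges of $v$, their mass on $\{q>5\}$ tends to zero. Every vague subsequential limit $\nu$ satisfies the following, for continuous compactly supported $\phi$:*

(i) *$\int a\,\phi(v)\,d\nu=\int_0^\infty2v\,\phi(v)\,dv$;*

(ii) *$\int(a-q)\,\phi(v,q)\,d\nu=0$;*

(iii) *$q\le p(v)$ almost everywhere.*

**Proof.** Lemma 3 controls the parts $a=1$ and $q>5$. For $a=0$, local boundedness follows from (4), Lemma 4(a) and efficiency. It suffices to prove (i) and (ii) for smooth $\phi\ge0$.

(i) For a strategy $\pi$ and a level $\ell$, put $t_*=\min\{t:N_t=\tau_\ell\}$ and
$$
M(\pi,\ell)=\frac1{Aw^2}E\sum_{t<t_*}\alpha^ta_tc_{N_t}\phi(U_{N_t}/w).
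$$
Let $\pi_x$ be the strategy that always allocates $x$. Since $N_t\le t$,
$$
M(\pi,\sqrt k)\le M(\pi,0)\le M(\pi_x,0).
$$
We show that both outer terms tend to $\int2v\phi$.

Write $B_t=B(N_t,Z_{N_t})$. In both cases,
$$
I:=\rho E\sum_{t<t_*}\alpha^t(1-a_t)(c_{N_t}+B_t)=o(A).
$$
This is trivial for $\pi_x$. For $\ell=\sqrt k$, Lemma 2(c), monotonicity and (9) give $c_{N_t}+B_t\le5G_t/k$ before $t_*$. By (4), $I\le5\Lambda(\pi)/k=O(\varepsilon L^2A)$.

Before $t_*$, the process $\alpha^tB_t$ has drift $-\rho(1-a_t)\alpha^tB_t$, and $EB_t$ is bounded in $t$. Hence $E\alpha^{t_*}B_{t_*}=A+O(I)$. Since $\ell-2\le U_{\tau_\ell}\le\ell$, (9) gives
$$
E\,\alpha^{t_*}c_{\tau_\ell}\sim A. \tag{16}
$$

Let $\Gamma(v)=2\int(v'-v)^+\phi(v')\,dv'$. Then $\Gamma''=2\phi$, $\Gamma(0)=\int2v\phi$, and $\Gamma$ vanishes for large $v$. The steps of $U_n$ are at least $-2$, and $\kappa/w$, $\kappa^2$ and $\rho$ are all $o(w^{-2})$. So for $U_n=wv>0$, Taylor's formula gives, uniformly,
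$$
E\big(\alpha c_{n+1}\Gamma(U_{n+1}/w)\mid X_1,\dots,X_n\big)=c_n\big[\Gamma(v)+w^{-2}\{\phi(v)+o(1)e^{-v}\}\big].
$$
Now telescope $\alpha^tc_{N_t}\Gamma(U_{N_t}/w)$ up to $t_*$. Its initial value is zero by Lemma 2(a). Its expectations on $\{t<t_*\}$ are summable in $t$, by (14) and $I<\infty$, so no term remains at infinity. Using (14) for the Taylor errors, we get
$$
E\,\alpha^{t_*}c_{\tau_\ell}\Gamma(U_{\tau_\ell}/w)=A\,M(\pi,\ell)+o(A)+O(I).
$$
By (16), both outer terms tend to $\Gamma(0)$. Therefore so does $M(\pi,0)$.

It remains to pass to the observed state. The event $N_t<\tau$ implies $t<\zeta$. For $t<\zeta$ and $a_t=1$, compare
$$
E\big(c_{N_t}\phi(U_{N_t}/w)1\{N_t<\tau\}\mid\mathcal H_t\big)\quad\text{with}\quad c_{f_t}\phi(v_t).
$$
Fix $v_1>0$. If $v_t\le v_1$ and $q_t\le5$, they differ by $o(c_{f_t})$, by (10), Kolmogorov's inequality and the vanishing of $\phi$ near 0. Otherwise, $\phi(v)\le Ce^{-2v}$ shows that both are at most
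$$
Cc_{f_t}e^{-2v_t+Cr_t/w^2}\le C(e^{-v_1}+o(1))c_{f_t}\mathcal E_t .
$$
Apply Lemma 3 and let $v_1\to\infty$. This gives $M(\pi,0)-\langle a\phi\rangle\to0$, proving (i).

(ii) Put $\Psi(v,q)=-\int_q^\infty\phi(v,q')\,dq'$. It has compact support, so it and its first two derivatives are $O(e^{-v})$. By (11), the one-period increments satisfy, conditionally on $\mathcal H_t$,
$$
E\Delta q=\frac{a-q}k-\frac a{k^2},\qquad|E\Delta v|\le\frac{\kappa(a+q)}w,\qquad|\Delta q|+|\Delta v|\le\frac{C(a+q+D)}w .
$$
Also $\Delta v\ge-2D/w$ and $E[(a+q+D)^2e^D]\le C(a+q)e^{Cq}$. Taylor's formula therefore gives, with $\Psi_t=\Psi(v_t,q_t)$,
$$
E(\omega_{t+1}\Psi_{t+1}\mid\mathcal H_t)=\alpha\omega_t\Big[\Psi_t+\frac{a-q}k\,\phi(v,q)+O(w^{-2})\mathcal E\Big].
$$
We have $\Psi_0=0$ by Lemma 2(a), $\Psi_\zeta=0$ by (12), and $\langle|\Psi|\rangle=O(1)$. Summing over $t<\zeta$ yields
$$
\alpha\langle(a-q)\phi\rangle=\varepsilon\langle\Psi\rangle+O(k/w^2)\to0 .
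$$

(iii) By (ii), the measures $a\,d\nu$ and $q\,d\nu$ have the same $(v,q)$-marginal. Hence $q\le1$ almost everywhere. For $K$ as in Lemma 4(b), identity (4) gives $\Lambda(\pi)\ge\varepsilon^{1-\eta}Aw^2\langle a1_K\rangle$. So $\langle a1_K\rangle=O(L\varepsilon^\eta)\to0$. The open set $\{q>v^2\}$ is thus null for $a\,d\nu$, hence for $q\,d\nu$, and hence for $\nu$. □

We can now determine the cost of delay.

**Theorem 1.** *Under Conditions 1 and 2,*
$$
V^\circ-V\ \sim\ V^\circ-W(\hat\pi)\ \sim\ 2\,\varepsilon^2\log^2(1/\varepsilon)\,\Omega .
$$

**Proof.** Let $\nu$ be a limit as in Lemma 5. We have the identity
$$
(1-q)v^2=q(1-v^2)^++\max(1,v^2)(p(v)-q).
$$
By (i) and (ii), $\int q(1-v^2)^+d\nu=\int_0^12v(1-v^2)\,dv=1/2$. Using (ii) again,
$$
\int(1-a)v^2\,d\nu=\frac12+\int\max(1,v^2)(p(v)-q)\,d\nu. \tag{17}
$$
The last integrand is nonnegative by (iii). Applying (4) and Lemma 4(a) on increasing compact sets gives, along the subsequence defining $\nu$,
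$$
\liminf\frac{\Lambda(\pi)}{\rho w^4A}\ge\int(1-a)v^2\,d\nu\ge\frac12 . \tag{18}
$$
A subsequence on which this ratio is bounded is efficient. So the lower limit is at least $1/2$ for every sequence of strategies.

For $\hat\pi$ we use (5). By Lemmas 3 and 4(c), the terms with $a_t=1$ contribute at most $C\varepsilon Aw^2=o(\rho w^4A)$. The terms with $a_t=0$ contribute at most $\rho E\sum_{t<\zeta}\alpha^t(1-a_t)\bar G_t$. In these periods $0<v^2\le q$, so $r\ge1$, and Lemma 4(a) gives
$$
\bar G_t\le Cc_fw^2qe^q\le Cc_fw^2\mathcal E .
$$
Thus $\hat\pi$ is efficient.

Moreover, $qe^q=o(\mathcal E)$ in these periods when $q>5$. By Lemma 3, the periods with $q>5$ or $v<\eta$ contribute at most $(C\eta^2+o(1))\rho w^4A$. The others lie in the compact set $K=\{\eta\le v\le\sqrt5,\ q\le5\}$. Hence
$$
\frac{\Lambda(\hat\pi)}{\rho w^4A}\le\langle(1-a)v^21_K\rangle+C\eta^2+o(1). \tag{19}
$$
Any limit $\nu$ for $\hat\pi$ has $a=1$ almost everywhere on the open set $\{q<v^2\}$. By (ii), $q=1$ almost everywhere there. With (iii), this gives $q=p(v)$ almost everywhere, so the integral (17) equals $1/2$. Taking upper limits in (19) and letting $\eta\to0$, we obtain $\Lambda(\hat\pi)\le(1/2+o(1))\rho w^4A$.

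Since $\rho w^4A/2=2\varepsilon^2L^2\Omega$, the theorem follows. □

The same argument determines how an optimal strategy manages its bank. Each patient is weighted by the discounted difference between the expected survival times under the two treatments.

**Theorem 2.** *Assume Conditions 1 and 2, and let $\Lambda(\pi)\sim2\varepsilon^2L^2\Omega$, as holds for optimal strategies. Let $\phi(v,q,a)$ be bounded and continuous, and zero for $v$ outside a compact subset of $(0,\infty)$. Then*
$$
\frac1{2\varepsilon L\Omega}\,E_\mu\sum_{t<\zeta}\alpha^t\,\big|E(X\mid(s_t,f_t)\mu)-k\big|\,\phi(v_t,r_t/k,a_t)
$$
*converges to*
$$
\int_0^\infty\Big[\phi(v,p(v),1)+\frac{1-p(v)}{p(v)}\,\phi(v,p(v),0)\Big]2v\,dv .
$$

**Proof.** After the change of measure to $P$, the weight becomes $\alpha^t|h(f_t,z_t)|$. By Lemma 2(b), this is $(1+o(1))\omega_t$ uniformly on the support of $\phi$. Also $2\varepsilon L\Omega=Aw^2$. So the expression is $\langle\phi\rangle+o(1)$.

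By (17) and (18), every limit $\nu$ has $q=p(v)$ almost everywhere. By Lemma 5(i), its part on $\{a=1\}$ has $v$-marginal $2v\,dv$. By Lemma 5(ii), its full $v$-marginal is $2v\,dv/p(v)$. These facts determine $\nu$, and no mass escapes to $q=\infty$. □

Thus, at a scaled distance $v<1$ from the boundary, an optimal strategy gives $x$ to the fraction $v^2$ of the weighted patients and keeps about $kv^2$ patients in the bank. The states it visits there satisfy $s-s^\circ(f)\sim k\sqrt{2rL}$.

Finally, we show that resuming $x$ after a pause is essential. A *stopping strategy* has $a_t=1\{t<S\}$ for a stopping time $S$ of $(\mathcal H_t)$.

**Theorem 3.** *Under Conditions 1 and 2, every sequence of stopping strategies satisfies $\Lambda(\pi)\ge(1-o(1))\,\varepsilon\,\Omega$.*

**Proof.** Let $T=\min(S,\zeta')$, and write $\hat h_t,\hat G_t,\hat B_t$ for the values at $(f_t,z_t)$. Put
$$
\Theta=E\,\alpha^T\hat B_T,\qquad\Theta'=E\,\alpha^T\bar G_T1\{T<S\}.
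$$

We first check that $\alpha^{f_t}\hat B_t$ is a supermartingale. It suffices to treat a single outcome, that is, to show that
$$
\theta_0B(n,z+1/\sigma)+(1-\theta_0)\,\alpha B(n+1,z-(k-1)/\sigma)\le B(n,z).
$$
If $z+1/\sigma\ge b_n$, lack of memory shows that the left side is $\alpha EB(n+1,z+\xi_1)$. Otherwise $B=-h\ge0$ at all three points, and the inequality follows because $h$ is a martingale outcome by outcome.

Since $f_T=T-r_T$, we get $A\ge\Theta+\rho E\alpha^Tr_T\hat B_T$. On the other hand, $A-\rho\Lambda(\pi)=-E\alpha^Sh_S$. On $\{T<S\}$ use $-h\le B$ and the supermartingale $\alpha^nB(n,Z_n)$. Conditioning on $\mathcal H_T$ then gives
$$
A-\rho\Lambda(\pi)\le-E\alpha^T\hat h_T+\rho\Theta'=\Theta-\rho E\alpha^T\hat G_T+\rho\Theta'. \tag{20}
$$
Combining the two inequalities,
$$
\Lambda(\pi)\ge E\,\alpha^T(r_T\hat B_T+\hat G_T)-\Theta'. \tag{21}
$$

Next we show that the bank is close to $k$ when it matters. Let $\Psi=(q-1)^2e^{-v}$ and $\Xi=e^{-\Delta v}c_{f+D}/c_f$. When $a=1$, (11) gives, conditionally on $\mathcal H_t$,
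$$
E\Xi=1+O\Big(\frac{e^{Cq}}{w^2}\Big),\quad E[\Xi\,\Delta q]=\frac{1-q}k+O\Big(\frac{e^{Cq}}{kw}\Big),\quad E[\Xi\,(\Delta q)^2]=O\Big(\frac{e^{Cq}}{k^2}\Big).
$$
Therefore
$$
E(\omega_{t+1}\Psi_{t+1}\mid\mathcal H_t)\le\omega_te^{-v}\Big[(q-1)^2\Big(1-\frac2k+\frac{Ce^{Cq}}{w^2}\Big)+\frac{Ce^{Cq}}{kw}\Big].
$$
By (3), treating $q\le5$ and $q>5$ separately, the right side is at most $\omega_t[\Psi_t+o(w^{-2})\mathcal E]$. Lemma 2(a), Lemma 3 and Fatou's lemma give $E\omega_T\Psi_T=o(A)$.

If $v>1$, then (9) and Lemma 2(c) give $k\hat B\le\varepsilon\hat G+kc_f\le\hat G$. If $v\le1$, use $\hat B\le Cc_fe^{-v}$ and $q\ge1-\eta-(q-1)^2/\eta$, where $\eta>0$ is arbitrary. In both cases
$$
r\hat B+\hat G\ge(1-\eta)k\hat B-Ckc_f\Psi/\eta .
$$
As $\Theta\le A$, the expectation in (21) is at least $k\Theta-o(kA)$.

It remains to bound $\Theta'$. Lemma 2(b) implies $G(n,b_n+d)\le Cc_nke^{d/\sqrt k}$ for all $d$. On $\{T<S\}$ we have $T=\zeta'$, so (10) and (12) give
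$$
\alpha^T\bar G_T\le Ck\,\omega_T\exp\{-\sqrt{2L}+Cq_T\}.
$$
If $q_T\le5$, then $d_T<0$ and $c_{f_T}\le\hat B_T$, so this part contributes $o(k\Theta)$. If $q_T>5$, then $v_T\le q_T$, $r_{T-1}>4k$, and
$$
\omega_Te^{Cq_T}\le e^{-k/2}\Phi_T\le e^{1-k/2}\Phi_{T-1}.
$$
By (15), this part contributes $O(ke^{-k/2}w^2A)$. Thus $\Theta'=o(kA)$.

Now (20) and (21) give $\Lambda(\pi)\ge kA-\varepsilon\Lambda(\pi)-o(kA)$, and $kA=\varepsilon\Omega$. □

Wang (2002) lets the number of observed deaths tend to infinity along a break-even curve. Beta posteriors do not satisfy the support restriction in Condition 2, but it can be removed by truncation.

**Corollary 1.** *Let $\mu$ be a fixed beta distribution. Start with an empty bank from $(s,f)\mu$, where $s$ is the myopic break-even value, given by $E(X\mid(s,f)\mu)=k$. If Condition 1 holds and $f/(kL^2)\to\infty$, then (1) and the conclusion of Theorem 3 hold.*

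**Proof.** The starting distribution $\mu_1=(s,f)\mu$ is beta with parameters $(k-1)(\beta-1)$ and $\beta$, where $\beta\sim f$. Put $H=\sqrt{\beta/k}$ and $\delta^2=H/\beta$. Then $H/L\to\infty$ and $\delta^2kL=L/H\to0$.

Under $\mu_1$, the variable $m-1$ is a ratio of independent gamma variables with these two shapes, and its variance is $k(k-1)/(\beta-2)$. Chernoff's bound gives $\mu_1\{|m/k-1|>\delta\}\le4e^{-H/C}$. By the Cauchy–Schwarz inequality,
$$
R:=\int_{|m/k-1|>\delta}|m-k|\,d\mu_1\le Ck\beta^{-1/2}e^{-H/C}.
$$
Delete this tail. Then delete further mass on one side of $k$, so that the remaining measure $\mu_2$ satisfies $\int(m-k)\,d\mu_2=0$ and $\int|m-k|\,d(\mu_1-\mu_2)\le2R$. For every strategy, with or without delay, $W(\pi)-k/\rho$ is linear in the prior. It changes by at most $2R/\rho$ when $\mu_1$ is replaced by $\mu_2$.

To bound $\Omega$ from below, observe $J=\lceil k\rceil$ immediate responses and then keep the treatment with the larger posterior mean. This gives
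$$
\rho\Omega\ge\frac{\alpha^J}{\beta+J-1}\,E_{\mu_1}\Big(\sum_{i\le J}(X_i-k)\Big)^+\ge\frac{k^{3/2}}{C\beta}.
$$
The last step uses $\mu_1\{m\ge k\}\to1/2$, stochastic monotonicity in $\theta$, and $P(Z_J\ge\sqrt J)\ge1/C$. Hence
$$
R/(\rho\Omega)\le CHe^{-H/C}=o(\varepsilon^2).
$$
In particular the gain from adaptive allocation under $\mu_2$ is positive, so the normalized $\mu_2$ satisfies Condition 2. Normalization does not affect relative losses. Theorems 1 and 3 for $\mu_2$ therefore give the assertions for $\mu_1$. □
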